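# Strong convergence theorems for common zeros of finite accretive mappings under irregular schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Tan proved strong convergence of a viscosity scheme for common zeros of finitely many m-accretive mappings in a Hilbert space. Their scheme uses every resolvent at every step. We allow the orders and weights to vary and resolvents to be omitted, provided that each mapping receives infinite total weight. The space is uniformly convex with a uniformly Gâteaux differentiable norm, the mappings satisfy the range condition and have a common zero, and the resolvent parameters are bounded away from zero.

Convergence for all such data requires the viscosity coefficients to have a divergent sum and their sums over the rounds of the schedule to tend to zero. We prove that these two conditions are sufficient if and only if the schedule avoids a combinatorial configuration, called a relay. The converse uses resolvent parameters tending to infinity. For at most three mappings, every schedule is allowed if the sums over the rounds also have bounded variation. For four mappings there is an example in $\ell^2$, with constant resolvent parameter, in which no nonsummable choice of coefficients gives strong convergence to a common zero.

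**MSC:** 47H06; 47H09; 47J25

**Keywords:** accretive mapping; common zero; viscosity scheme; schedule; asymptotic center; strong convergence

## 1 Introduction and preliminaries

Let $E$ be a real uniformly convex Banach space whose norm is uniformly Gâteaux differentiable. Its normalized duality mapping $\mathcal J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,\mathcal J(x+y)\rangle,\qquad x,y\in E. \tag{1.1}$$

A possibly multivalued mapping $A$ is accretive if $\|x-y\|\le\|x-y+r(x'-y')\|$ whenever $x'\in Ax$, $y'\in Ay$ and $r>0$. It satisfies the range condition on a closed convex set $C$ if $D(A)\subset C\subset R(I+rA)$ for all $r>0$. Every m-accretive mapping with domain in $C$ does so. The resolvent $J_r^A=(I+rA)^{-1}$ is then a nonexpansive self-mapping of $C$ with fixed point set $A^{-1}0$, and

$$J_r^Ax=J_s^A\Big(\frac sr x+\Big(1-\frac sr\Big)J_r^Ax\Big),\qquad x\in C,\ 0<s\le r. \tag{1.2}$$

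See [1] for these facts.

The proximal method [2] can be made strongly convergent by adding an anchor, following Halpern [3], or a contraction, following Moudafi [4]. For a finite family, Zegeye and Shahzad [5] used

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(a_0x_n+a_1J_1^{A_1}x_n+\dots+a_lJ_1^{A_l}x_n\big).$$

In 2014, Wei and Tan [6] combined a product $S_n=J_{r_n}^{A_m}\cdots J_{r_n}^{A_1}$ with an average $W_n=a_0I+\sum_{j=1}^la_jJ_{r_n}^{B_j}$ having fixed positive weights:

$$\begin{cases}x_1\in C,\\ y_n=\beta_nf(x_n)+(1-\beta_n)S_nx_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_ny_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.\end{cases}\tag{A}$$

Their Theorem 2.2 gives strong convergence in a Hilbert space when $\alpha_n,\beta_n,\vartheta_n\to0$, $\sum\beta_n=\infty$, $r_n\to r^*>0$, and all four sequences have bounded variation.

Variation conditions of this kind are known to be removable. Aoyama and Kimura [7] treated strongly nonexpansive sequences in Hilbert spaces. Aoyama and Toyoda [8, 9] treated resolvents and strongly nonexpansive sequences in the Banach spaces considered here. Recent papers study vanishing resolvent parameters [10] and countable families whose individual weights stay away from zero [11]. The method of [7–9] requires a point that is hardly moved by the current step to be an approximate solution of the whole problem. This is lost when some resolvents are omitted for longer and longer periods.

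Such irregular orders have mainly been studied without an anchor. Weak convergence in a Hilbert space was proved by Amemiya and Ando [12] for orthogonal projections, and by Dye and Reich [13] for two nonlinear mappings of a class that includes resolvents. See also [14, 15], and [16] for variable weights in finite dimensions.

We determine how irregular scheme (A) may be made without losing strong convergence. Our standing assumption is the following.

**(H)** $E$ is as above and $C\subset E$ is closed and convex. The accretive mappings $A_1,\dots,A_N$ satisfy the range condition on $C$. With $F_i=A_i^{-1}0$, the set $D=\bigcap_iF_i$ is nonempty. The mapping $f:C\to C$ is a contraction with constant $\kappa<1$. Finally, $\alpha_n,\beta_n,\vartheta_n\in[0,1)$ and $r_*=\inf r_n>0$.

**Definition 1.1** A *schedule* prescribes, for every $n$, a possibly empty list of distinct indices from $\{1,\dots,N\}$ and nonnegative weights $a_{n,0},\dots,a_{n,N}$ with sum $1$. From now on, $S_n$ in (A) is the product of the listed resolvents $J_{r_n}^{A_i}$ in the listed order, and

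$$W_n=a_{n,0}I+\sum_{i=1}^Na_{n,i}J_{r_n}^{A_i}.$$

Put $\lambda_{n,i}=a_{n,i}+1$ if $i$ is listed at step $n$, and $\lambda_{n,i}=a_{n,i}$ otherwise. The *load* of $i$ on $U\subset\mathbb N$ is $\Lambda_i(U)=\sum_{n\in U}\lambda_{n,i}$. We require $\Lambda_i(\mathbb N)=\infty$ for every $i$.

The *rounds* $V_1,V_2,\dots$ are the consecutive intervals partitioning $\mathbb N$, each taken as short as possible subject to $\Lambda_i(V_h)\ge1$ for all $i$.

Write $\delta_n=\alpha_n+\beta_n+\vartheta_n$ and $\Delta_h=\sum_{n\in V_h}\delta_n$. We consider the conditions

- **(C1)** $\sum_n\delta_n=\infty$;
- **(C2)** $\Delta_h\to0$;
- **(C3)** either $\sum_h|\Delta_{h+1}-\Delta_h|<\infty$ or $|\Delta_{h+1}-\Delta_h|=o(\Delta_h)$.

Conditions (C1) and (C2) are necessary for every schedule, already on the real line (Remark 2.1).

**Definition 1.2** A *pattern* consists of sequences of indices $(c_j)_{j\ge1}$ and $(b_j)_{j\ge0}$ such that $c_j\notin\{b_{j-1},b_j\}$ and every value of $(b_j)$ is taken infinitely often by $(c_j)$.

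A schedule has a *relay* if there is a pattern with the following property. For every $L$ there are integers $L\le n_0<\dots<n_L$ such that the blocks $Q_j=[n_{j-1},n_j)$ satisfy

$$\Lambda_{c_j}(Q_j)\ge L,\qquad \Lambda_{b_{j-1}}(Q_j)+\Lambda_{b_j}(Q_j)\le 1/L\qquad(1\le j\le L).$$

The relay is *internal* if, for every $L$, these blocks can be placed within a single round.

For example, apply one resolvent per step in the order given by the successive words $(1^L2^L3^L)^L$, $L=1,2,\dots$. This schedule has a relay. On the other hand, schedules without relays may have arbitrarily long gaps and vanishing weights (Corollary 2.1).

Under (H), we prove two pairs of results.

1. Conditions (C1) and (C2) guarantee strong convergence to a common zero for all data if and only if the schedule has no relay (Theorems 2.1 and 2.3). The counterexamples are in $\ell^2$ and have $r_n\to\infty$.
2. If (C3) is added, it suffices to exclude internal relays. In particular, every schedule for three mappings is allowed (Theorem 2.2). For four mappings, it can happen that all coefficients satisfying (C1) fail (Theorem 2.4).

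The convergence proofs use a penalized form of the asymptotic center; compare Edelstein [17] and Takahashi and Ueda [18]. The device of stopping when a new index first appears comes from [12–14]. The counterexamples borrow two ideas from Hundal [19] and Paszkiewicz [20]: moving through an orthonormal sequence, and rotating a vector by many small projections.

Three preliminary facts will be used.

**Lemma 1.1** ([21]) *For every $\rho>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that*

$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-\frac14g(\|x-y\|)\qquad(\|x\|,\|y\|\le\rho).$$

**Lemma 1.2** *Let $A$ be accretive and satisfy the range condition on $C$. Let $p\in A^{-1}0$, $x\in C$, $\|x-p\|\le\rho$ and $0<s\le r$. Then*

$$\|x-J_s^Ax\|\le2\|x-J_r^Ax\|,\qquad \|J_r^Ax-p\|^2\le\|x-p\|^2-\tfrac12g(\|x-J_r^Ax\|).$$

*Proof* By (1.2), $\|J_r^Ax-J_s^Ax\|\le\|J_r^Ax-x\|$, which gives the first inequality. Taking $s=r/2$ in (1.2) gives $\|J_r^Ax-p\|\le\|\frac12(x+J_r^Ax)-p\|$. Now apply Lemma 1.1. □

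**Lemma 1.3** ([18, 22]) *If $T:C\to C$ is nonexpansive and its fixed point set $F(T)$ is nonempty, there is a nonexpansive retraction $Q:C\to F(T)$ such that $\langle x-Qx,\mathcal J(q-Qx)\rangle\le0$ for all $x\in C$ and $q\in F(T)$.*

By Lemma 1.2, $D$ is the fixed point set of $N^{-1}\sum_iJ_1^{A_i}$. For the corresponding retraction $Q$, the fixed point $p_0\in D$ of $Qf$ satisfies

$$\langle f(p_0)-p_0,\mathcal J(q-p_0)\rangle\le0,\qquad q\in D. \tag{1.3}$$

It is the only solution in $D$, since adding the inequalities for two solutions $p,p'$ gives $\|p-p'\|^2\le\kappa\|p-p'\|^2$.

## 2 Strong convergence theorems and their sharpness

Assume (H) and let $\{x_n\}$ be generated by (A). In the convergence proofs we translate so that $p_0=0$. Put

$$\rho=\max\{1,\|x_1\|,\|f(0)\|/(1-\kappa)\}.$$

The set $\{x\in C:\|x\|\le\rho\}$ is invariant under $f$ and all the resolvents, so it contains all the iterates. Write

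$$T_n=W_nS_n,\qquad J_i=J_{r_*}^{A_i},\qquad d_n=\|x_n\|^2-\|T_nx_n\|^2\ge0.$$

Computing $T_nx_n$ involves evaluations $z\mapsto J_{r_n}^{A_i}z$. Give weight $1$ to those in $S_n$ and weight $a_{n,i}$ to those in $W_n$. Let $\ell_{n,i}$ be the weighted sum of the displacements $\|z-J_{r_n}^{A_i}z\|$ over the evaluations with index $i$, and put $\ell_n=\sum_i\ell_{n,i}$.

**Lemma 2.1** *The following estimates hold.*

(a) *The points $y_n$, $u_n$ and $x_{n+1}$ lie within $\ell_n+2\rho\delta_n$ of $x_n$.*

(b) *For every finite interval $U$, $\ \sum_U(\delta_n+d_n)\le\rho^2+(1+4\rho^2)\sum_U\delta_n$.*

(c) *For $q\in C$, $\ \|x_{n+1}-q\|\le\|x_n-q\|+2\rho\delta_n+\sum_{i:\,q\notin F_i}\ell_{n,i}$.*

(d) *For every $\varepsilon>0$ there is $M_\varepsilon$ such that, for all $n$ and $i$,*

$$\ell_{n,i}+\lambda_{n,i}\|x_n-J_ix_n\|\le\varepsilon\lambda_{n,i}+M_\varepsilon d_n. \tag{2.1}$$

*Proof* Since $W_n$ is nonexpansive, $\|x_{n+1}-T_nx_n\|\le2\rho\delta_n$. The same bound holds for $\|u_n-T_nx_n\|$ and $\|y_n-S_nx_n\|$. The points $S_nx_n$, $T_nx_n$ and all evaluation points $z$ lie within $\ell_n$ of $x_n$. This proves (a). It also gives $d_n\le\|x_n\|^2-\|x_{n+1}\|^2+4\rho^2\delta_n$, hence (b).

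An evaluation with index $i$ does not increase the distance to $q$ if $q\in F_i$. Otherwise it increases that distance by at most its displacement. This gives (c).

By Lemma 1.2 and convexity of $\|\cdot\|^2$, the weighted sum of the numbers $g(\|z-J_{r_n}^{A_i}z\|)$ is at most $2d_n$. For $\eta>0$ and $0\le t\le2\rho$ we have $t\le\eta+2\rho g(t)/g(\eta)$. Therefore

$$\ell_{n,i}\le\eta\lambda_{n,i}+4\rho d_n/g(\eta).$$

Since $I-J_i$ is $2$-Lipschitz, Lemma 1.2 also gives $\lambda_{n,i}\|x_n-J_ix_n\|\le2\ell_{n,i}+2\lambda_{n,i}\ell_n$. As $\lambda_{n,i}\le2$, the choice $\eta=\varepsilon/(3+4N)$ proves (d). □

We shall pass to limits along a free ultrafilter $\mathcal U$ on $\mathbb N$. The symbol $\lim_k$ denotes such a limit, and "almost all $k$" refers to $\mathcal U$. A *moment* is a sequence $s=(s_k)$ of positive integers with $\lim_ks_k=\infty$. Relations between moments are understood for almost all $k$.

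For $s\le t$, let $\Lambda_i(s,t)$, $\ell_i(s,t)$ and $\ell(s,t)$ be the limits in $[0,\infty]$ of the sums of $\lambda_{n,i}$, $\ell_{n,i}$ and $\ell_n$ over $[s_k,t_k)$. Call $[s,t)$ *quiet* if

$$\lim_k\sum_{s_k\le n<t_k}(\delta_n+d_n)=0.$$

Fix $\mu>0$, to be chosen later, and define

$$\Phi_s(z)=\lim_k\|x_{s_k}-z\|^2+\mu\|z\|^2,\qquad z\in C.$$

This function is continuous, coercive and strictly convex. Let $w(s)$ be its unique minimizer and $m(s)$ its minimum. Comparison with $z=0$ gives

$$0\le m(s)\le\rho^2,\qquad\|w(s)\|\le\rho/\sqrt\mu. \tag{2.2}$$

Consider a quiet interval $[s,t)$. By (2.1), for every fixed $\varepsilon>0$ and every $i$,

$$\lim_k\Lambda_i\big(\{n\in[s_k,t_k):\|x_n-J_ix_n\|>\varepsilon\}\big)=0. \tag{2.3}$$

This remains true with suitable numbers $\varepsilon_k$ in place of $\varepsilon$, where $\lim_k\varepsilon_k=0$. Indeed, let $1/\varepsilon_k$ be the largest integer $M\le k$ for which all these loads, at threshold $1/M$, are at most $1/M$; put $\varepsilon_k=1$ if there is none. Fix these numbers, and call $n\in[s_k,t_k]$ an *$i$-time* if $\|x_n-J_ix_n\|\le\varepsilon_k$. The same thresholds are used on subintervals.

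**Lemma 2.2** *Let $[s,t)$ be a subinterval of a quiet interval.*

(a) *The maximum of $\ell_n$ on $[s_k,t_k)$ has limit $0$. If $\ell_i(s,t)>0$, then $\Lambda_i(s,t)=\infty$. If $[s,t)$ contains no $i$-time, then $\Lambda_i(s,t)=\ell_i(s,t)=0$.*

(b) *If $s$ is an $i$-time, then $w(s)\in F_i$.*

(c) *If $q\in C$ belongs to $F_i$ whenever $\ell_i(s,t)>0$, then $\Phi_t(q)\le\Phi_s(q)$. If $\ell(s,t)=0$, then $\Phi_t=\Phi_s$.*

(d) *If $m$ is constant on $[s,t]$ and $[s,t]$ contains an $i$-time, then $w(s)\in F_i$.*

(e) *Suppose that $m$ is nonincreasing on $[s,t]$, and let $K$ be a set of indices. Let $s_k\le n_{k,0}\le\dots\le n_{k,M_k}\le t_k$, where $\lim_kM_k=\infty$. Suppose that, for almost all $k$, every $[n_{k,l},n_{k,l+1}]$ contains an $i$-time for each $i\in K$. Then $w(s')\in\bigcap_{i\in K}F_i$ for some moment of the form $s'=(n_{k,l_k})$.*

*Proof* Part (a) follows from (2.1) and the choice of $\varepsilon_k$. In (b) we have $\Phi_s(J_iz)\le\Phi_s(z)$ for all $z$, so $J_i$ fixes the unique minimizer. Part (c) follows from Lemma 2.1(a),(c).

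Suppose that (d) fails. Let $t'$ be the first time in $[s,t]$ that is an $i'$-time for some $i'$ with $w(s)\notin F_{i'}$. One such $i'$ serves for almost all $k$. By (a) and (c),

$$\Phi_{t'}(w(s))\le m(s)=m(t').$$

Thus $w(t')=w(s)$, contrary to (b).

For (e), given $\theta\in(0,1)$, put $s^\theta=(n_{k,\lfloor\theta M_k\rfloor})$ and $t^\theta=(n_{k,\lfloor\theta M_k\rfloor+1})$. If $\theta<\theta'$, then $t^\theta\le s^{\theta'}$. Hence the real intervals $(m(t^\theta),m(s^\theta))$ are pairwise disjoint. There are uncountably many of them, so one is empty. For this $\theta$, apply (d) to $[s^\theta,t^\theta]$. □

The next lemma connects the iteration with the combinatorics of the schedule.

**Lemma 2.3** *If $[s,t)$ is quiet and $m(t)>m(s)$, then the schedule has a relay. For each $L$, its blocks can be placed in $[s_k,t_k)$ for almost all $k$.*

*Proof* Among the subintervals on which $m$ has a larger final than initial value, choose one for which

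$$K=\{i:\ell_i(s,t)>0\}$$

has the fewest elements, and call it $[s,t)$ again. By Lemma 2.2(c), $K\ne\emptyset$. By minimality, $m$ is nonincreasing on every subinterval on which $\ell_i$ vanishes for some $i\in K$. Moreover,

$$s\le s'\le t,\quad m(s')\le m(s)\quad\Longrightarrow\quad w(s')\notin\bigcap_{i\in K}F_i. \tag{2.4}$$

Otherwise Lemma 2.2(c) would give $m(t)\le\Phi_t(w(s'))\le m(s')\le m(s)$.

*Step 1. An infinite chain of moments.*

Put $t^0=s$. Let $t_k^{j+1}$ be the least $n\in[t_k^j,t_k]$ such that $[t_k^j,n]$ contains an $i$-time for each $i\in K$. If there is none, put $t_k^{j+1}=t_k$.

Some $e_j\in K$ has no $e_j$-time in $[t^j,t^{j+1})$, so $m(t^{j+1})\le m(t^j)$. Consequently $m(t^j)\le m(s)<m(t)$, and $t^j<t$ for every $j$. By (2.4), we can choose $e_j'\in K$ with $w(t^j)\notin F_{e_j'}$.

*Step 2. The blocks and the indices $b_j$.*

In $[t^j,t^{j+1}]$, let $\sigma$ be the first $e_j'$-time and $\tau$ the last $e_{j+1}'$-time. By Lemma 2.2(b), $w(\sigma)\ne w(t^j)$ and $w(\tau)\ne w(t^{j+1})$. Hence both $\ell(t^j,\sigma)$ and $\ell(\tau,t^{j+1})$ exceed $3\gamma$ for some $\gamma>0$.

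Since individual terms $\ell_n$ vanish in the limit, we can cut $[t^j,t^{j+1})$ into three consecutive pieces $Q_{3j+1},Q_{3j+2},Q_{3j+3}$, with $\ell=\gamma$ on the outer pieces and $\ell>0$ on the middle one. The first piece contains no $e_j'$-time, the last contains no $e_{j+1}'$-time, and none contains an $e_j$-time. Put

$$b_{3j}=e_j',\qquad b_{3j+1}=b_{3j+2}=e_j.$$

On every piece $Q_l$, the limiting loads of $b_{l-1}$ and $b_l$ are then zero.

*Step 3. Each $i\in K$ has $\ell_i>0$ on infinitely many pieces.*

Otherwise there is $j_0$ with $\ell_i(t^{j_0},t^j)=0$ for all $j\ge j_0$. Let $M_k$ be the largest positive integer $M\le k$ such that

$$t_k^{j_0+M}<t_k,\qquad\sum_{t_k^{j_0}\le n<t_k^{j_0+M}}\ell_{n,i}\le\frac1M,$$

and put $M_k=0$ if there is none. Then $\lim_kM_k=\infty$, and the moment $t'=(t_k^{j_0+M_k})$ satisfies $\ell_i(t^{j_0},t')=0$. Thus $m$ is nonincreasing on $[t^{j_0},t']$. Lemma 2.2(e), applied to $n_{k,l}=t_k^{j_0+l}$, now contradicts (2.4).

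*Step 4. The relay.*

By Steps 2 and 3, we can choose $c_l\in K$ with $\ell_{c_l}>0$ on $Q_l$ in such a way that every member of $K$ is chosen infinitely often. The limiting load of $c_l$ on $Q_l$ is infinite, so $c_l\notin\{b_{l-1},b_l\}$. We have obtained a pattern. For each $L$, the first $L$ pieces satisfy Definition 1.2 for almost all $k$. □

**Theorem 2.1** *Assume* (H), (C1) *and* (C2). *If the schedule has no relay, then the sequence $\{x_n\}$ generated by* (A) *converges strongly to the solution $p_0\in D$ of* (1.3).

*Proof* Put $v=f(0)$ and

$$\gamma_n=\max\{0,\langle v,\mathcal Jy_n\rangle,\langle v,\mathcal Ju_n\rangle,\langle v,\mathcal Jx_{n+1}\rangle\}\le\rho^2.$$

Fix $\varepsilon>0$. Call $n$ *bad* if $\gamma_n>2\varepsilon$, and call a round bad if it contains a bad $n$. The argument has four steps.

*Step 1. If $\mu$ is large enough, then $w(s)\notin D$ for every bad moment $s$ in a quiet interval, whatever the ultrafilter.*

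Suppose that $w=w(s)\in D$, and put $w_\theta=w+\theta(v-w)\in C$ for $0<\theta<1$. From $\Phi_s(w)\le\Phi_s(w_\theta)$ and (1.1),

$$\lim_k\langle v-w,\mathcal J(x_{s_k}-w_\theta)\rangle\le\mu\langle v-w,\mathcal Jw_\theta\rangle.$$

Let $\theta\to0$. Uniform continuity of $\mathcal J$ and (1.3) give

$$\lim_k\langle v-w,\mathcal J(x_{s_k}-w)\rangle\le\mu\big(\langle v,\mathcal Jw\rangle-\|w\|^2\big)\le0.$$

Thus $\lim_k\langle v,\mathcal J(x_{s_k}-w)\rangle\le\|w\|(\rho+\|w\|)$. By (2.2) and uniform continuity of $\langle v,\mathcal J(\cdot)\rangle$ on bounded sets, we can fix $\mu$, independently of $s$ and $\mathcal U$, so that this implies $\lim_k\langle v,\mathcal Jx_{s_k}\rangle\le\varepsilon$. By Lemmas 2.1(a) and 2.2(a), $\lim_k\gamma_{s_k}\le\varepsilon$. Hence $s$ is not bad.

*Step 2. There is $M$ such that any union of consecutive rounds that starts after $M$ and has $\sum(\delta_n+d_n)\le1/M$ contains at most $M$ bad rounds.*

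Otherwise choose a counterexample $[s_k,t_k)$ for each $M=k$. This gives a quiet interval, on which $m$ is nonincreasing by Lemma 2.3.

Select a bad time from every second bad round. A whole round lies between any two consecutive selected times. By the choice of $\varepsilon_k$, for almost all $k$ each of these rounds contains an $i$-time for every $i$. Lemma 2.2(e) yields a bad moment $s'$ with $w(s')\in D$, contrary to Step 1.

*Step 3. If $H_p$ are finite intervals of integers with $\min H_p\to\infty$ and $\sup_p\sum_{h\in H_p}\Delta_h<\infty$, then*

$$\sum_{h\in H_p,\ V_h\text{ bad}}\Delta_h\to0. \tag{2.5}$$

By Lemma 2.1(b), the sums of $\delta_n+d_n$ over these groups of rounds have a common bound $B'$. For large $p$, Step 2 shows that each stretch containing $M+1$ bad rounds contributes more than $1/M$. Hence there are at most $(M+1)(MB'+1)$ bad rounds in the group. Now use (C2).

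*Step 4. $x_n\to0$.*

Each line of (A) has the form $z'=\lambda f(z)+(1-\lambda)\tilde z$ with $\|\tilde z\|\le\|z\|$. Thus $\|z'-\lambda v\|\le(1-\lambda(1-\kappa))\|z\|$, and (1.1) gives

$$\|z'\|^2\le(1-\lambda(1-\kappa))\|z\|^2+2\lambda\langle v,\mathcal Jz'\rangle.$$

Combining the three lines,

$$\|x_{n+1}\|^2\le e^{-(1-\kappa)\delta_n}\|x_n\|^2+2\delta_n\gamma_n. \tag{2.6}$$

Fix $B>0$. By (C1) and (C2), for large $n$ there is $n'<n$ with $B\le\sum_{n'\le l<n}\delta_l\le B+1$, and $n'\to\infty$ with $n$. Iterate (2.6) from $n'$ to $n$, and apply (2.5) to the rounds meeting $[n',n)$. We obtain

$$\limsup_n\|x_n\|^2\le e^{-(1-\kappa)B}\rho^2+4\varepsilon(B+1).$$

Let $\varepsilon\to0$ and then $B\to\infty$. □

**Corollary 2.1** *Assume* (H), (C1) *and* (C2). *Then $x_n\to p_0$ in each of the following cases.*

(a) *$N\le2$, with any schedule.*

(b) *There is $M$ such that $\Lambda_{i+1}(U)\le M(1+\Lambda_i(U))$ for every finite interval $U$ and every $i<N$.*

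*Proof* In any pattern, $(c_j)$ takes at least three values infinitely often. If there were at most two such values, then $c_j\ne b_j\ne c_{j+1}$ would make $c_j$ eventually constant. Every $b_j$ would have to equal that constant, which is impossible. This proves (a).

In case (b), suppose that there is a relay. Choose $j$ such that $c_j$ is the largest value of the sequence $(b_l)$. Then $b_j<c_j$, so $\Lambda_{b_j}(Q_j)\le1$ bounds $\Lambda_{c_j}(Q_j)$ independently of $L$. This is a contradiction. □

Case (b) includes nested loops whose inner lengths grow arbitrarily fast. After renumbering, it also includes loads $\lambda_{n,i}$ comparable to $n^{-p_i}$, where $0\le p_i\le1$.

**Remark 2.1** For every schedule, (C1) and (C2) are necessary for convergence to $p_0$ for all data. To see this, take $E=C=\mathbb R$, $f\equiv1$, $x_1=0$ and $r_n=1$.

If (C1) fails, take all $A_i=0$. Then $p_0=1$, while $1-x_n$ tends to a positive infinite product.

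If (C2) fails, then $\Delta_h\ge\eta>0$ for infinitely many $h$. On each round some index has load less than $3$, so one index $i$ has this property on infinitely many of these rounds. Take $A_i=I$ and the other mappings zero, so that $p_0=0$. The mappings $S_n$ and $W_n$ are multiplications by factors in $(0,1]$ whose product is at least $2^{-\lambda_{n,i}}$. At the end of each such round, the iterate is therefore at least $(1-e^{-\eta})/8$.

A variation condition on the rounds permits schedules that Theorem 2.1 excludes.

**Theorem 2.2** *Assume* (H) *and* (C1)–(C3). *If the schedule has no internal relay, then $x_n\to p_0$ strongly. In particular, this holds for every schedule when $N\le3$.*

*Proof* Steps 1 and 4 of the preceding proof made no use of the absence of relays. It is therefore enough to prove (2.5), with the same $\varepsilon$ and $\mu$. Suppose that, along a subsequence, the sums in (2.5) are at least $\eta>0$.

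*Step 1. An invariant measure.*

Identify $\ell^\infty$ with $C(\beta\mathbb N)$, where $\beta\mathbb N$ is the compact space of ultrafilters. Along the chosen subsequence, take a weak\* cluster point of the functionals

$$\nu_p(\varphi)=\sum_{h\in H_p}\Delta_h\varphi(h).$$

It is a finite positive Radon measure $\nu$ with $\nu(\mathbb N)=0$. The ultrafilters containing $\{h:V_h\text{ is bad}\}$ form a set of measure at least $\eta$.

Let $\Theta$ be the continuous extension of $h\mapsto h+1$. By (C2) and (C3),

$$|\nu_p(\varphi\circ\Theta)-\nu_p(\varphi)|\le\|\varphi\|_\infty\Big(2\max_{H_p}\Delta_h+\sum_{H_p}|\Delta_{h+1}-\Delta_h|\Big)\to0.$$

Hence $\nu$ is $\Theta$-invariant.

Put $\psi(h)=\sum_{n\in V_h}(\delta_n+d_n)$. By Lemma 2.1(b), $\psi$ is bounded and $\nu_p(\psi)\le B'\max_{H_p}\Delta_h\to0$ for some constant $B'$. Thus $\psi=\psi\circ\Theta=0$ almost everywhere.

*Step 2. The minimum $m$ is almost everywhere constant over two rounds.*

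Let $s_h=\min V_h$, and define

$$\widehat m(\mathcal U)=\inf_{z\in C}\Big(\lim_{h\to\mathcal U}\|x_{s_h}-z\|^2+\mu\|z\|^2\Big).$$

This is a bounded upper semicontinuous function on $\beta\mathbb N$, so it is Borel measurable.

For almost every $\mathcal U$, both $(V_h)_h$ and $(V_{h+1})_h$ are quiet intervals. There is no internal relay, so Lemma 2.3 shows that $m$ is nonincreasing on each of them. In particular, $\widehat m\circ\Theta^2\le\widehat m$ almost everywhere. These functions have equal integrals and hence agree almost everywhere. It follows that $m$ is constant from the moment $(s_h)$ to the moment $(s_{h+2})$.

*Step 3. Conclusion.*

Choose a free ultrafilter with these properties for which almost all $V_h$ are bad, and a bad moment $s'$ in $V_h$. The round $V_{h+1}$ contains an $i$-time for every $i$. Lemma 2.2(d) gives $w(s')\in D$, contrary to Step 1 of Theorem 2.1. This proves (2.5).

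Finally, a pattern has at least three different values $c_j$, while on every round some index has load less than $3$. An internal relay therefore requires $N\ge4$. □

**Remark 2.2** For three mappings, one simple rule thus works for every schedule: take $\alpha_n=1/(h+1)$ at the last step of the $h$-th round, and let all other coefficients vanish.

We next prove the converse of Theorem 2.1 and show that no such rule exists for four mappings. This takes three lemmas. From here on the space is a Hilbert space, and the auxiliary notation of the convergence proofs is no longer in force.

**Lemma 2.4** *Let a pattern be given. In a separable Hilbert space $H_0$ there are orthonormal vectors $e,z_1,z_2,\dots$, a number $R\ge1$, and paths $v_0^k=0,v_1^k,\dots,v_{N_k}^k$ for $k\ge1$, with $2\le N_k\to\infty$, whose steps $d_j^k=v_j^k-v_{j-1}^k$ are nonzero and satisfy:*

(a) *$\langle d_j^k,v_{j-1}^k\rangle\ge0$, and $\langle d_j^k,v_i^{k'}\rangle\ge0$ whenever $k'\ge k$ and $c_j\ne b_i$;*

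(b) *$v_j^k\perp z_l$ for $l\ne k+1$, $\ \langle d_j^k,z_{k+1}\rangle\ge0$, and $\|v_{N_k}^k-Rz_{k+1}\|=O(2^{-k})$;*

(c) *$\langle v_j^k,e\rangle\ge0$ and $\langle v_1^k,e\rangle\ge1$.*

*Proof* We construct a polygonal tree, and then perturb points on it in orthogonal directions.

*Step 1. The tree.*

Take orthonormal vectors $e=e_1,e_2,\dots,z_1,z_2,\dots$. For $l\ge1$ put

$$\theta_l=\pi/2^{l+1},\qquad\chi_l=1/\cos\theta_l,\qquad R_1=1,\qquad R_{l+1}=R_l\chi_l^{3\cdot2^l}.$$

Then $R_l$ increases to a finite limit $R$, and $R-R_l=O(2^{-l})$.

For orthonormal $a,a'$, write $a(h)=\cos(h\theta_l)a+\sin(h\theta_l)a'$. The *leg of level $l$* from $a$ to $a'$ consists of $2^l$ *stages*. For $0\le h<2^l$, the corresponding stage is the curve $u$ that is affine on $[0,2]$ and on $[2,3]$, with

$$u(0)=R_l\chi_l^{3h}a(h),\qquad u(2)=\chi_lu(0),\qquad u(3)=R_l\chi_l^{3h+3}a(h+1).$$

Its two velocities are positive multiples of $a(h)$ and $\chi_l^2a(h+1)-a(h)$. The latter vector has positive inner product with $a(h')$ for $h\le h'\le2^l$. Hence each stage has a constant $\sigma>0$ such that

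$$\langle u(t')-u(t),u(t'')\rangle\ge\sigma(t'-t)\qquad(0\le t\le t'\le3,\ 0\le t''\le3). \tag{2.7}$$

Both velocities also have nonnegative inner product with $a'$ and with the rest of the leg.

Let $X_l$ be the leg of level $l$ from $e_l$ to $e_{l+1}$. Let $Y_k$ be the leg of level $k+1$ from $e_{k+1}$ to $z_{k+1}$. The $k$-th *branch* is $X_1,\dots,X_k,Y_k$. Number all stages by listing the legs in the order

$$X_1,\ X_2,\ Y_1,\ X_3,\ Y_2,\ X_4,\ Y_3,\dots.$$

The words "earlier" and "later" refer to this numbering.

All points of the tree have nonnegative coordinates, and every leg later than $Y_k$ is orthogonal to $Y_k$. Consequently:

(∗) If $k'\ge k$, the velocities of a stage of branch $k$ have nonnegative inner product with every point of every later stage of branch $k'$.

*Step 2. The points of a stage.*

To each stage we attach finitely many points $p$, whose projections $\bar p$ onto the closed span of the $e_l$ and $z_l$ lie on that stage. The $k$-th path will consist of $0$ followed by the points attached to branch $k$. A point has the same position $j$ in every path containing it; we call $b_j$ its *type*.

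Consider stage number $s$, with curve $u$. Let $j_0$ be the position of its first point, and let $q_1,\dots,q_n$ be all the points of earlier stages, in order of construction. Let $M$ be a large integer. By the definition of a pattern, we can choose positions

$$j_0<j(1,1)<\dots<j(1,n)<j(2,1)<\dots<j(2M,n)=:j_1$$

such that $c_{j(a,l)}$ is the type of $q_l$. Choose parameters $1=t_{j_0}<\dots<t_{j_1}=3$ with

$$t_{j(a,n)}=1+\frac aM,\qquad t_{j(a,l)}-t_{j(a,l)-1}\ge\frac1{2Mn}.$$

Put $\tau_{j,l}=1$ for $j<j(1,l)$. Otherwise put $\tau_{j,l}=\min\{3,1+(a+1)/M\}$, where $a$ is the largest integer with $j(a,l)\le j$. In the latter case $\tau_{j,l}\ge t_j$. Define

$$I_{j,l}=[t_j,\max\{t_j,\tau_{j,l}\}],\qquad E_{j,l}=\min_{t\in I_{j,l}}\langle u(t),\bar q_l\rangle-\langle u(t_j),\bar q_l\rangle\le0.$$

The intervals $I_{j,l}$ decrease as $l$ increases, and $E_{j_0,l}=E_{j_1,l}=0$.

These intervals have length at most $2/M$. Also, $\tau_{j,l}$ changes only at the positions $j(a,l)$, and then by at most $2/M$. Since $u$ is Lipschitz, there is $C_1$, independent of $M$, such that

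$$|E_{j,l}|\le C_1/M,\qquad|E_{j,l}-E_{j-1,l}|\le C_1(t_j-t_{j-1}). \tag{2.8}$$

For each point $q$ and each later stage $s'$, reserve a unit vector $f_{q,s'}$. These vectors are orthogonal to one another and to all $e_l$ and $z_l$. Each stage $s$ will receive a number $\eta_s\in(0,1)$; write $\eta(q)=\eta_s$ for its points $q$. Define

$$p_j=u(t_j)+\sum_{l=1}^n\frac{2^sE_{j,l}}{\eta(q_l)}f_{q_l,s}+\eta_s\sum_{s'>s}2^{-s'}f_{p_j,s'}. \tag{2.9}$$

For the first stage, use the parameters $1,2,3$ and omit the middle sum. Formula (2.9) gives

$$\langle p_j,q_l\rangle=\min_{t\in I_{j,l}}\langle u(t),\bar q_l\rangle\le\langle\bar p_j,\bar q_l\rangle. \tag{2.10}$$

For points of the same stage, (2.7)–(2.9) give

$$\langle p_j-p_{j-1},p_i\rangle\ge(\sigma-C_2/M)(t_j-t_{j-1})-\eta_s^2, \tag{2.11}$$

where $C_2$ is independent of $M$. Choose first $M$ and then $\eta_s$ so that all these right-hand sides are positive. Require also that $\eta_s^2\le(\chi_l-1)/2$ whenever a stage of level $l$ immediately follows the present stage on a branch.

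*Step 3. The inequalities.*

Consider a step from $q$ to $q^+$, and a point $p$ in a stage later than those of $q$ and $q^+$. Suppose that $\bar q^+-\bar q$ has nonnegative inner product with the whole curve of that stage. In (2.10), the interval used for $q$ contains the interval used for $q^+$. Therefore

$$\langle q^+-q,p\rangle\ge0. \tag{2.12}$$

First let $d=p_j-p_{j-1}$ be a step within a stage of branch $k$, and let $p$ be a nonzero point of path $k'\ge k$. If $p$ belongs to the same stage, then $\langle d,p\rangle>0$ by (2.11). If it belongs to a later stage, then $\langle d,p\rangle\ge0$ by (∗) and (2.12).

Suppose that $p=q_l$ belongs to an earlier stage and its type differs from $c_j$. Then $j$ is none of the positions $j(a,l)$. If $j>j(1,l)$, we have $I_{j,l}\subset I_{j-1,l}$. If $j<j(1,l)$, both intervals are single points of $[1,2]$, where $\langle u(t),\bar q_l\rangle$ is nondecreasing. In both cases (2.10) gives $\langle d,p\rangle\ge0$.

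Next consider a step from the last point $q$ of a stage to the first point $q^+$ of the following stage on a branch. Here $\bar q^+-\bar q=\frac12(\chi_l-1)\bar q$, where $l$ is the level of the latter stage. This vector has nonnegative inner product with the whole tree. We claim that $\langle q^+-q,p\rangle\ge0$ for every $p$.

For $p$ in a stage later than that of $q^+$, use (2.12). For the remaining $p$, recall that the middle sum in (2.9) vanishes for both $q$ and $q^+$. Together with (2.10), this gives

$$\langle q^+,p\rangle\ge\langle\bar q^+,\bar p\rangle,\qquad\text{and}\qquad\langle q,p\rangle\le\langle\bar q,\bar p\rangle\ \text{ if }p\ne q.$$

For $p=q$, the excess in the second inequality is at most $\eta(q)^2\le\frac12(\chi_l-1)\|\bar q\|^2$. This proves the claim.

The initial step from $0$ has nonnegative inner product with every point, by (2.9) and (2.10). Thus (a) holds. The steps are nonzero because their projections are nonzero.

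The last point of path $k$ is within $2^{-k}$ of $R_{k+2}z_{k+1}$. The other assertions in (b) and (c) concern only the projections $\bar p$ and follow from Step 1. □

A *track* in a Hilbert space $H$ is a sequence of *moves* $(\xi_q,G_q,i_q,B_q)$, $q\ge1$, of the following kind. The points $\xi_q$ form a bounded sequence. The set $G_q$ is either $H$ or a closed half-space with $0$ on its boundary. The set $B_q$ consists of indices, and $i_q\notin B_q$ is an index. With $P_q$ the metric projection onto $G_q$ and $\Sigma_q$ the segment $[\xi_q,P_q\xi_q]$, we require

$$\sum_q\|\xi_{q+1}-P_q\xi_q\|<\infty, \tag{2.13}$$

$$\Sigma_q\subset G_{q'}\quad\text{whenever }q'<q\text{ and }i_{q'}\notin B_q. \tag{2.14}$$

**Lemma 2.5** *Let a pattern be given, take $e,R,N_k$ from Lemma 2.4, and put $M_k=2^kN_k$. There is a track in a separable Hilbert space $H\supset H_0$ whose moves form consecutive groups. Group $k$ consists of one waiting move followed by $N_k$ arcs of $M_k$ moves each, and the following hold.*

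(a) *A waiting move has $G_q=H$, $B_q=\emptyset$ and $i_q=1$. The points $\xi_q$ of the waiting moves converge weakly to $0$.*

(b) *On the $j$-th arc, $i_q=c_j$ and $B_q=\{b_{j-1},b_j\}$.*

(c) *As $q\to\infty$, $\|x\|\to R$ uniformly for $x\in\Sigma_q$. Every such $x$ satisfies $\langle x,e\rangle\ge0$. The initial point $y^k$ of the second arc of group $k$ satisfies $\langle y^k,e\rangle\ge1$.*

*Proof* Put $\varrho_k=\|v_{N_k}^k\|$ and $\rho_{k,j}=(\|v_j^k\|^2-\|v_{j-1}^k\|^2)^{1/2}$. By Lemma 2.4(a), $\rho_{k,j}>0$, and $\sum_j\rho_{k,j}^2=\varrho_k^2$.

For each $k$, adjoin $N_k-1$ new orthogonal dimensions to $H_0$. In their span together with $z_k$, choose an orthonormal basis $z_{k,1},\dots,z_{k,N_k}$ such that $\sum_j\rho_{k,j}z_{k,j}=\varrho_kz_k$. Then

$$\langle x,z_{k,j}\rangle=\frac{\rho_{k,j}}{\varrho_k}\langle x,z_k\rangle\qquad(x\in H_0). \tag{2.15}$$

The points

$$y_j^k=v_j^k+\sum_{i>j}\rho_{k,i}z_{k,i}$$

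all have norm $\varrho_k$. Use $y_0^k=\varrho_kz_k$ for the waiting move, and put $y^k=y_1^k$.

Let $\Pi$ be the plane with orthonormal basis $d_j^k/\|d_j^k\|$, $z_{k,j}$. The points $y_{j-1}^k$ and $y_j^k$ have the same component orthogonal to $\Pi$. Their components in $\Pi$ have equal length and lie in the closed first quadrant, the second on the first axis. Join the two points by the corresponding circular arc, and divide it into $M_k$ equal parts.

Each part gives a move. Its initial point is $\xi_q$, and $G_q=\{x:\langle\nu_q,x\rangle\ge0\}$, where $\nu_q$ is the forward unit tangent at its terminal point. Thus $\nu_q$ is a nonnegative combination of $d_j^k$ and $-z_{k,j}$.

If the part has angle $\phi\le\pi/(2M_k)$, the $\Pi$-component of $P_q\xi_q$ is $\cos\phi$ times that of the terminal point. Hence $P_q\xi_q$ is within $O(M_k^{-2})$ of the terminal point. These errors total $O(N_k/M_k)=O(2^{-k})$ in group $k$. Also $\|y_{N_k}^k-y_0^{k+1}\|=O(2^{-k})$ by Lemma 2.4(b). This proves (2.13).

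The first $\Pi$-coordinate of $P_q\xi_q$ lies between those of $\xi_q$ and $y_j^k$, and its second coordinate is nonnegative. So every $x\in\Sigma_q$ has the form

$$x=v+\sum_{i\ge j}\theta_iz_{k,i},\qquad v\in[v_{j-1}^k,v_j^k],\quad\theta_i\ge0. \tag{2.16}$$

Together with Lemma 2.4(c) and $\operatorname{diam}\Sigma_q=O(1/M_k)$, this proves (c).

Condition (2.14) is immediate for two moves on the same arc. Let $q'$ belong to an earlier arc, number $j'$ in group $k'\le k$, with $c_{j'}\notin\{b_{j-1},b_j\}$. For $x$ as in (2.16), Lemma 2.4(a),(b) and (2.15) give

$$\langle z_{k',j'},x\rangle=0,\qquad\langle d_{j'}^{k'},x\rangle\ge0.$$

Thus $x\in G_{q'}$. For a waiting move the same calculation applies with $v=0$, and no restriction on $c_{j'}$ is needed. □

**Lemma 2.6** *Let a track and a schedule be given. Partition $\mathbb N$ into consecutive nonempty finite intervals $U_q$, and put*

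$$\omega_1=1,\qquad\omega_{q+1}=\frac{2^{-q}\omega_q}{|U_q|},\qquad A_i=\sum_{q:\,i_q=i}\omega_q(I-P_q).$$

*On $U_q$ let $r_n=r^{(q)}\in[1,1/\omega_q]$, and put $\theta_q=r^{(q)}\omega_q/(1+r^{(q)}\omega_q)$. Suppose that*

$$\sum_q\Big(\|\xi_q-P_q\xi_q\|\exp\big(-\theta_q\Lambda_{i_q}(U_q)\big)+\sum_{b\in B_q}\Lambda_b(U_q)\Big)<\infty. \tag{2.17}$$

*Then the $A_i$ are Lipschitz m-accretive mappings vanishing at $0$. There are points $\zeta_n\in\Sigma_q$, $n\in U_q$, such that $\zeta_{\min U_q}=\xi_q$ and*

$$\sum_n\|\zeta_{n+1}-W_nS_n\zeta_n\|<\infty. \tag{2.18}$$

*Proof* Each $A_i$ is monotone, Lipschitz and everywhere defined, hence m-accretive. Clearly $A_i0=0$. Let $\bar R=\sup_q\|\xi_q\|$.

Fix $q$ and write $r=r^{(q)}$. On $\Sigma_q$ define $\widehat J_{i_q}x=x+\theta_q(P_qx-x)$, and $\widehat J_ix=x$ for $i\ne i_q$. These mappings preserve $\Sigma_q$, because $P_qx=P_q\xi_q$ there.

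Let $i\notin B_q$, $x\in\Sigma_q$ and $y=\widehat J_ix$. By (2.14) and the choice of $\theta_q$,

$$y+rA_iy=x+r\sum_{q'>q,\ i_{q'}=i}\omega_{q'}(y-P_{q'}y).$$

Since $J_r^{A_i}$ is nonexpansive,

$$\|J_r^{A_i}x-\widehat J_ix\|\le2r\bar R\,\omega_{q+1}\le2^{1-q}\bar R/|U_q|.$$

For $i\in B_q$ the same difference is at most $2\bar R$.

For $n\in U_q$, form $\widehat T_n$ as $W_nS_n$ is formed, with $\widehat J_i$ in place of the resolvents. It preserves $\Sigma_q$ and multiplies the distance to $P_q\xi_q$ by at most $\exp(-\theta_q\lambda_{n,i_q})$. On $\Sigma_q$,

$$\|W_nS_nx-\widehat T_nx\|\le\frac{(N+1)2^{1-q}\bar R}{|U_q|}+2\bar R\sum_{b\in B_q}\lambda_{n,b}.$$

Start at $\xi_q$ and define $\zeta_{n+1}=\widehat T_n\zeta_n$ within $U_q$. Restarting at $\xi_{q+1}$ after the last step adds an error of at most

$$\|\xi_q-P_q\xi_q\|\exp\big(-\theta_q\Lambda_{i_q}(U_q)\big)+\|\xi_{q+1}-P_q\xi_q\|.$$

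Now (2.13) and (2.17) give (2.18). □

**Theorem 2.3** *Suppose that the schedule has a relay. Then there are Lipschitz m-accretive mappings $A_1,\dots,A_N$ on $E=C=\ell^2$, a constant mapping $f$, parameters $r_n\to\infty$ and coefficients satisfying* (H), (C1) *and* (C2), *such that, for every $x_1$,*

$$\liminf_n\operatorname{dist}(x_n,D)>0.$$

*Proof* Take the track of Lemma 2.5 for the pattern of the relay.

*Step 1. Fitting the track to the schedule.*

Choose successively $L_k\ge M_k(M_k+2)$ and blocks as in Definition 1.2 for $L=L_k$, keeping the first $N_k$ blocks. Take $L_k$ so large that the unused interval preceding these blocks contains a whole round. Assign that interval to the waiting move of group $k$.

Since $\lambda_{n,i}\le2$, the $j$-th block can be divided into $M_k$ intervals, each with $c_j$-load at least $M_k$. Assign them to the moves of the $j$-th arc. This defines the intervals $U_q$.

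Take $r^{(q)}=1/\omega_q$, so that $r_n\to\infty$ and $\theta_q=1/2$. Group $k$ contributes at most

$$\bar RN_kM_k\exp(-M_k/2)+N_k/L_k$$

to (2.17), and these numbers are summable. Let $A_i$ and $\zeta_n$ be given by Lemma 2.6, and denote the terms of (2.18) by $\epsilon_n$.

*Step 2. $\liminf_n\operatorname{dist}(\zeta_n,D)\ge R$.*

For $p\in D$ and $n'>n$,

$$\|\zeta_{n'}-p\|\le\|\zeta_n-p\|+\sum_{l\ge n}\epsilon_l.$$

Along the waiting moves, $\zeta_{n'}\rightharpoonup0$ and $\|\zeta_{n'}\|\to R$. Hence

$$\|\zeta_n-p\|\ge R-\sum_{l\ge n}\epsilon_l\qquad(p\in D). \tag{2.19}$$

*Step 3. Comparison with the scheme.*

Take $f\equiv e$ and $\beta_n=\vartheta_n=0$. Put $\alpha_n=1/(k+1)$ at the last step of the first block of group $k$, and $\alpha_n=0$ otherwise. Then (C1) holds. Each round contains at most one nonzero coefficient, so (C2) holds as well. We have

$$\|x_{n+1}-\zeta_{n+1}\|\le(1-\alpha_n)\|x_n-\zeta_n\|+\alpha_n\|e-\zeta_{n+1}\|+\epsilon_n. \tag{2.20}$$

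When $\alpha_n>0$, the point $\zeta_{n+1}$ is $y^k$, and $\|e-y^k\|^2\le R^2-1+o(1)$. Since $\sum\alpha_n=\infty$ and $\sum\epsilon_n<\infty$, iteration of (2.20) gives

$$\limsup_n\|x_n-\zeta_n\|\le\sqrt{R^2-1}.$$

By Step 2, $\liminf_n\operatorname{dist}(x_n,D)\ge R-\sqrt{R^2-1}>0$. □

The coefficients in Theorem 2.3 were chosen to cause failure. With four mappings, a single example defeats every nonsummable choice, including choices that depend on the iterates.

**Theorem 2.4** *There are four Lipschitz m-accretive mappings on $E=C=\ell^2$ with a common zero, a constant mapping $f$, and a schedule using one resolvent per step, with the following property. For $r_n\equiv1$, every $x_1$, and all coefficients $\alpha_n,\beta_n,\vartheta_n\in[0,1]$ satisfying* (C1),

$$\liminf_n\operatorname{dist}(x_n,D)>0.$$

*Proof* We run two tracks in turn, so that one of them is always at a point $y^k$.

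*Step 1. The combined track.*

Consider the pattern

$$(b_0,b_1,\dots)=(3,3,3,1,2,3,1,2,3,\dots),$$

with $c_1=c_2=1$ and, for $j\ge3$, with $c_j$ the member of $\{1,2,3\}$ different from $b_{j-1}$ and $b_j$. Take two copies of the track of Lemma 2.5, and replace the index $3$ by $4$ in the second copy. In each copy, discard the moves preceding $y^1$.

In $H\oplus H$, let the copies take turns. During its $k$-th turn, a copy performs its moves from $y^k$ until the move starting at $y^{k+1}$ is due. Meanwhile the other component rests at the initial point of its next move. Replace each $G_q$ by $G_q\times H$ or $H\times G_q$, as appropriate. Keep $i_q$, and let $B_q$ consist of the other three indices.

Condition (2.13) is inherited from the two copies, and so is (2.14) for the moving component. The next move of the resting copy lies on a second arc. Its original set $B_q$ is therefore $\{3\}$ for the first copy and $\{4\}$ for the second. The moving copy never uses that index. Hence (2.14) holds for the resting component too, and we have a track.

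By Lemma 2.5(c), the points $x$ of its segments satisfy

$$\langle x,(e,e)\rangle\ge1,\qquad\|x\|^2\to2R^2\quad\text{uniformly as }q\to\infty. \tag{2.21}$$

*Step 2. The schedule and the mappings.*

On $U_q$ use $S_n=J_1^{A_{i_q}}$ and $W_n=I$. Once $\omega_q$ is known, choose $|U_q|\ge q(1+\omega_q)/\omega_q$; this determines $\omega_{q+1}$. Every index is used infinitely often. The loads of the indices in $B_q$ vanish on $U_q$, and $\theta_q\Lambda_{i_q}(U_q)\ge q$. Thus (2.17) holds, and Lemma 2.6 provides $A_1,\dots,A_4$ and $\zeta_n$.

These mappings and their resolvents act separately on the two components. The proof of (2.19) applies to each component and gives

$$\liminf_n\operatorname{dist}(\zeta_n,D)\ge\sqrt2R.$$

*Step 3. Comparison with the scheme.*

Let $f\equiv a=\frac12(e,e)$. By (2.21), $\limsup_n\|a-\zeta_n\|^2\le2R^2-\frac12$. Scheme (A) becomes

$$x_{n+1}=\tau_na+(1-\tau_n)S_nx_n,\qquad\tau_n=1-(1-\alpha_n)(1-\beta_n)(1-\vartheta_n)\ge\delta_n/3.$$

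Since $\sum\tau_n=\infty$, the comparison in (2.20) gives $\limsup_n\|x_n-\zeta_n\|\le(2R^2-\frac12)^{1/2}$. Therefore

$$\liminf_n\operatorname{dist}(x_n,D)\ge\sqrt2R-\sqrt{2R^2-\tfrac12}>0.\qquad\square$$

**Remark 2.3** The criterion of Theorems 2.1 and 2.3 is exact in each space $L^p[0,1]$, $1<p<\infty$. Indeed, this space contains an isometric copy of $\ell^2$, which may serve as $C$. Exactness refers to all parameters with $\inf r_n>0$. We do not claim that every relay causes failure when $r_n$ is required to be constant.

**Remark 2.4** The schedule of Wei and Tan has constant positive loads, so Corollary 2.1(b) applies to it, and (C2) reduces to $\delta_n\to0$. Their Theorem 2.2 therefore holds under (H) with only $\delta_n\to0$ and $\sum\delta_n=\infty$. This regular case is close to the results of [7–9]. The contribution of the present paper is the treatment of unbounded gaps and vanishing weights in Banach spaces, the exact condition on the schedule for strong convergence, and the threshold between three and four mappings.
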